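\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rM}{\rho_{\rm M}}
\newcommand{\rT}{\rho_{\rm T}}
\allowdisplaybreaks

\begin{document}
\title{\textbf{Average coherence and sharp convergence rates for inertial randomized Kaczmarz algorithms}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known convergence rate of the multi-step inertial randomized Kaczmarz algorithm of He, Wang and Dong \cite{HWD} depends on the least coherent pair of rows. We prove, for the same algorithm, that this pair can be replaced by the average coherence of each row. The gain in the rate can be proportional to the number of equations. A second moment analysis gains a further factor approaching two on ill-conditioned systems, and this factor is optimal. We also prove that, for every matrix, the exact rate per row lies between one and two times that of the two-subspace Kaczmarz method. Both constants are sharp, and the comparison extends to an algorithm that remembers any number of rows.
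\end{abstract}

\noindent{\bf Keywords:} System of linear equations, inertial randomized Kaczmarz algorithm, average coherence, two-subspace Kaczmarz method, reversible Markov chain.

\section{Introduction}

We study a consistent linear system
\begin{equation}\label{sys}
Ax=b,\qquad A\in\R^{I\times J},\quad b\in\R^I,
\end{equation}
with rows $A_1,\dots,A_I$ and minimum norm solution $x^\dag$. Write $P_i$ for the orthogonal projection onto $H_i=\{x\mid A_ix=b_i\}$, and $\lambda$ for the smallest nonzero eigenvalue of $A^\top A$. The matrix is called standardized if all its rows have norm one.

The Kaczmarz algorithm \cite{K} applies the projections $P_i$ one at a time. Strohmer and Vershynin \cite{SV} proved that drawing $i$ with probability $\|A_i\|^2/\|A\|_F^2$ multiplies the mean square error by at most $1-\lambda/\|A\|_F^2$ per step. We call such a multiplier $\rho$ a convergence factor, and $1-\rho$ a rate.

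Nearly parallel rows make this rate small. For such systems Needell and Ward \cite{NW} proposed the two-subspace Kaczmarz method (TSK), which draws a fresh pair $h\ne i$ at each iteration and projects onto $H_h\cap H_i$. As in \cite{HWD}, we draw the pair with probability proportional to $\|A_h\|^2\|A_i\|^2$. He, Wang and Dong \cite{HWD} observed that TSK performs an inertial extrapolation before every second projection. By extrapolating before every projection they obtained the following method.

\begin{algorithm}[ht]
\caption{Multi-step inertial randomized Kaczmarz algorithm (MIRK)}
\textbf{Step 0:} Given $x^0$ in the row space of $A$, draw $i_0$ with probability proportional to $\|A_{i_0}\|^2$. Put $x^1=P_{i_0}x^0$ and $k=1$.

\textbf{Step 1:} Draw $i_k\neq i_{k-1}$ with probability proportional to $\|A_{i_k}\|^2$.

\textbf{Step 2:} Compute
\[
\gamma_k=\frac{(A_{i_k}x^k-b_{i_k})\langle A_{i_{k-1}},A_{i_k}\rangle}{\|A_{i_{k-1}}\|^2\|A_{i_k}\|^2-\langle A_{i_{k-1}},A_{i_k}\rangle^2},\qquad
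x^{k+1}=P_{i_k}\big(x^k+\gamma_kA_{i_{k-1}}^\top\big).
\]
\textbf{Step 3:} Increase $k$ by one and go to Step 1.
\end{algorithm}

Their main result uses the quantities
\[
\delta=\min_{h\ne i}\frac{|\langle A_h,A_i\rangle|}{\|A_h\|\|A_i\|},\qquad \alpha_F=\max_i\big(\|A\|_F^2-\|A_i\|^2\big).
\]

\begin{theorem}[{\cite[Theorem 4.1]{HWD}}]\label{old}
If no two rows of $A$ are parallel, then for $k\ge1$ the iterates of Algorithm {\rm1} satisfy
\[
\E\|x^{k+1}-x^\dag\|^2\le(1-\mu)^k\Big(1-\frac{\lambda}{\|A\|_F^2}\Big)\|x^0-x^\dag\|^2,\qquad \mu:=\frac{\lambda}{\alpha_F(1-\delta^2)}.
\]
\end{theorem}

Su, Han, Zeng and Xie \cite{SHZX} showed that Step 2 is the projection onto $H_{i_{k-1}}\cap H_{i_k}$ and coincides with the oblique projection of \cite{LWBL}. Theirs is the best refinement of Theorem \ref{old} known to us. It selects rows greedily, using the whole residual, and gives a deterministic rate which for standardized $A$ is $\lambda/((I-2)(1-\delta^2))$ instead of $\lambda/((I-1)(1-\delta^2))$.

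Other approaches change the method more substantially. They keep a fixed set of equations satisfied \cite{LR,SQHX}, sample blocks by volume \cite{RK,XXZ}, or combine preprocessing, large blocks and momentum \cite{DNRY}. These methods can remove leading singular values from the rate, but their analyses do not cover the dependent, overlapping pairs of Algorithm 1.

A weakness of Theorem \ref{old} and of \cite{SHZX} is that a single orthogonal pair gives $\delta=0$, however coherent the other rows are. We therefore define the \emph{average coherence} $\delta_i\geq0$ of row $i$, and a number $\sigma$, by
\begin{equation}\label{sigma}
\begin{aligned}
\delta_i^2&=\frac{\sum_{h\ne i}\langle A_h,A_i\rangle^2}{\|A_i\|^2\sum_{h\ne i}\|A_h\|^2},\\
\sigma&=\lambda_{\min}\Big(\sum_{i=1}^I\frac{A_i^\top A_i}{(\|A\|_F^2-\|A_i\|^2)(1-\delta_i^2)}\Big),
\end{aligned}
\end{equation}
where $\lambda_{\min}$ denotes the smallest nonzero eigenvalue. Since $\delta_i\ge\delta$, we always have $\sigma\ge\mu$.

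This paper has three aims. Firstly, we prove that Algorithm 1, unchanged, satisfies
\[
\E\|x^{k+1}-x^\dag\|^2\le(1+\sigma)^{-k}\|x^0-x^\dag\|^2 .
\]
The ratio $\sigma/\mu$ can be of order $I$. Secondly, we estimate the exact asymptotic factor $\rM$ of Algorithm 1. For standardized $A$ our estimates give
\[
1-\rM\ge\max\Big\{\mu,\ \frac{2\sigma}{1+2(I+2)\sigma},\ \frac{2\lambda}{(I-1)(1-\delta^2+\lambda)}\Big\},
\]
and the last term is optimal as $I\to\infty$ for every $\delta$ and every $\lambda\le1-\delta$. Thirdly, we compare $\rM$ with the exact factor $\rT$ of TSK, whereas \cite{HWD} compares upper bounds. We prove that $\frac12(1-\rT)\le1-\rM\le1-\rT$ for every matrix, and we extend this to longer memory.

Section 2 collects notation and tools. Section 3 contains the new estimates for Algorithm 1, and Section 4 the comparison with TSK and block methods. Section 5 gives examples of the gain and of sharpness, and Section 6 concludes.

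\section{Preliminaries}

We use the following notation.
\begin{itemize}
\item $a_i=A_i^\top/\|A_i\|$, $p_i=\|A_i\|^2/\|A\|_F^2$, $p_{\min}=\min_ip_i$ and $Z=\sum_{h\ne i}p_hp_i$, where the sum is over ordered pairs. Thus $\alpha_F=(1-p_{\min})\|A\|_F^2$.
\item $\mathcal R={\rm span}\{a_1,\dots,a_I\}$ and $r=\dim\mathcal R$. Operators act on $\mathcal R$ unless stated otherwise. For symmetric operators, $\langle X,Y\rangle=\tr(XY)$, with norm $\|\cdot\|_F$.
\item $Q_W$ is the orthogonal projector of $\mathcal R$ onto the complement of ${\rm span}\{a_i\mid i\in W\}$. We write $Q_h$ and $Q_{hi}$ for $W=\{h\}$ and $W=\{h,i\}$, so that $Q_{hh}=Q_h$.
\item $s_{hi}=\|Q_ha_i\|=(1-\langle a_h,a_i\rangle^2)^{1/2}$ and $\tau_i=\sum_hp_hs_{hi}^2=(1-p_i)(1-\delta_i^2)$.
\item $N=\sum_i(p_i/\tau_i)a_ia_i^\top$. By \eqref{sigma}, its smallest eigenvalue on $\mathcal R$ is $\sigma$.
\item $e^k=x^k-x^\dag\in\mathcal R$.
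\end{itemize}
Two assumptions are in force throughout. The second implies $r\ge2$.
\begin{enumerate}
\item[(H1)] The system \eqref{sys} has a solution.
\item[(H2)] $I\geq2$, and any two rows of $A$ are linearly independent.
\end{enumerate}

\begin{lemma}[\cite{HWD,SHZX}]\label{step}
If $h\ne i$ and $u\in\mathcal R$ is orthogonal to $a_h$, then
\begin{equation}\label{drop}
Q_{hi}u=u-\frac{\langle a_i,u\rangle}{s_{hi}^2}Q_ha_i,\qquad \|u\|^2-\|Q_{hi}u\|^2=\frac{\langle a_i,u\rangle^2}{s_{hi}^2}.
\end{equation}
In Algorithm {\rm1}, $e^1=Q_{i_0}e^0$ and $e^{k+1}=Q_{i_{k-1}i_k}e^k$ for $k\ge1$.
\end{lemma}

\begin{proof}
The vectors $a_h$ and $Q_ha_i/s_{hi}$ form an orthonormal basis of ${\rm span}\{a_h,a_i\}$, which gives \eqref{drop}. Let $h=i_{k-1}$ and $i=i_k$, so that $e^k\perp a_h$. The extrapolation adds $\langle a_i,e^k\rangle\langle a_h,a_i\rangle s_{hi}^{-2}a_h$ to $e^k$, and the projection then subtracts $\langle a_i,e^k\rangle s_{hi}^{-2}a_i$. By \eqref{drop} the result is $Q_{hi}e^k$.
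\end{proof}

The next lemma identifies exact convergence factors. For independently drawn rows, this lifting to second moments is due to Agaskar, Wang and Lu \cite{AWL}; see also \cite{BW}. We need it for reversible chains.

Let $(S,S',Q)$ be a random triple with finitely many values, where $S,S'$ lie in a finite set $\Omega$ and $Q$ is an orthogonal projector. Assume that $(S',S,Q)$ has the same law and that $\pi(s):=\mathbb P(S=s)>0$ on $\Omega$. Let $\mathcal H$ be the space of families $X=(X_s)_{s\in\Omega}$ of symmetric operators, with $\langle X,Y\rangle_\pi=\sum_s\pi(s)\langle X_s,Y_s\rangle$, and put
\begin{equation}\label{rho}
\rho=\max_{\|X\|_\pi=1}\E\langle QX_SQ,\,QX_{S'}Q\rangle .
\end{equation}
Let $S_0$ have law $\nu$. Given the past, draw $(S_k,Q^{(k)})$ from the law of $(S',Q)$ conditional on $S=S_{k-1}$, and set $B_k=Q^{(k)}\cdots Q^{(1)}$.

\begin{lemma}\label{lift}
With $\chi=\sum_s\nu(s)^2/\pi(s)$, we have
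\[
\max_{\|u\|=1}\E\|B_ku\|^2\le\sqrt{r\chi}\,\rho^k,\qquad k\geq1.
\]
If $\nu>0$ on $\Omega$, the left side is also at least $c\rho^k$ for some $c>0$ independent of $k$.
\end{lemma}

\begin{proof}
Define $(TX)_s=\E[QX_SQ\mid S'=s]$. Then $\langle Y,TX\rangle_\pi=\E\langle QX_SQ,QY_{S'}Q\rangle$, so $T$ is self-adjoint with largest eigenvalue $\rho$. This bilinear form is nonnegative when all $X_s$ and $Y_s$ are positive semidefinite. Splitting each $X_s$ into its positive and negative parts gives
\[
|\langle X,TX\rangle_\pi|\le\langle X^++X^-,T(X^++X^-)\rangle_\pi\le\rho\|X\|_\pi^2 .
\]
Hence $\|T\|=\rho$. The Markov property and induction on $k$ give
\[
\langle Y,T^kX\rangle_\pi=\sum_s\pi(s)\,\E\big[\tr(Y_{S_k}B_kX_sB_k^\top)\mid S_0=s\big].
\]
For $Y_s=\Id$ and $X_s=uu^\top\nu(s)/\pi(s)$ with $\|u\|=1$, this equals $\E\|B_ku\|^2$, while $\|Y\|_\pi=\sqrt r$ and $\|X\|_\pi=\sqrt\chi$. This proves the upper bound.

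For the lower bound, let $X=Y$ be an eigenvector for $\rho$, scaled so that every $X_s$ has spectral norm at most one. The trace is then at most $\|B_k\|_F^2$, and so
\[
\rho^k\|X\|_\pi^2\le\max_s\frac{\pi(s)}{\nu(s)}\,\E\|B_k\|_F^2\le r\max_s\frac{\pi(s)}{\nu(s)}\max_{\|u\|=1}\E\|B_ku\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lyap}
Let $M\succeq\ell\,\Id$ with $\ell>0$, and let $V$ be symmetric. The solution $L$ of $ML+LM=V$ is symmetric, and
\[
2\tr(LVM)=\|V\|_F^2,\quad \tr(LML)\le\frac{\|V\|_F^2}{4\ell},\quad \tr(MLML)\le\frac{\|V\|_F^2}{4}.
\]
\end{lemma}

\begin{proof}
In an eigenbasis of $M$, with eigenvalues $m_j$, we have $L_{jl}=V_{jl}/(m_j+m_l)$. The three left sides are the sums of $L_{jl}^2$ with weights $(m_j+m_l)^2$, $(m_j+m_l)/2$ and $m_jm_l$, respectively. Now use $m_j+m_l\ge2\ell$ and $4m_jm_l\le(m_j+m_l)^2$.
\end{proof}

The following known facts are needed only for Algorithm 2 below.

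\begin{lemma}\label{known}
Let $G$ be a positive semidefinite $I\times I$ matrix of rank at least $d$. Give each $d$-subset $W$ of $\{1,\dots,I\}$ a probability proportional to $\det G_{W,W}$.
\begin{enumerate}
\item[{\rm(i)}] Consider the walk that deletes a uniformly chosen element of $W$ and then adds an element, possibly the same one, with probability proportional to that of the resulting set. It is reversible, and its second largest eigenvalue is at most $1-1/d$.
\item[{\rm(ii)}] Let $G=AA^\top$, with nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$. Then $\E[\Id-Q_W]$ has the eigenvalues $t_j=\lambda_j\mathsf e_{d-1}(\lambda_{-j})/\mathsf e_d(\lambda_1,\dots,\lambda_r)$. Here $\mathsf e_d$ is the elementary symmetric polynomial of degree $d$, and $\lambda_{-j}$ is the list of eigenvalues without $\lambda_j$.
\end{enumerate}
\end{lemma}

Part (i) is \cite[Theorem 1.1]{ALOV}, which applies because these distributions are strongly Rayleigh \cite{AOR} and hence strongly log-concave. For part (ii) see \cite{RK,XXZ}.

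\section{Multi-step inertial randomized Kaczmarz algorithm}

By \eqref{drop}, the progress made with row $i$ after row $h$ is amplified by $s_{hi}^{-2}$. One cannot simply average this amplification over $h$, because the current error depends on $h$. Lemma \ref{avg} overcomes this by allowing a different error vector for each $h$. We first record two elementary facts.

\begin{lemma}\label{tau}
{\rm(i)} $\sigma\le1/(r-1)\le1$. \ {\rm(ii)} $p_h\tau_h\le\tau_i$ for all $h\ne i$.
\end{lemma}

\begin{proof}
(i) We have $\|A\|_F^2\tau_i=\tr(Q_iA^\top AQ_i)\ge(r-1)\lambda$. Therefore $N\preceq A^\top A/((r-1)\lambda)$.

(ii) The numbers $s_{hj}=\|a_ha_h^\top-a_ja_j^\top\|_F/\sqrt2$ satisfy the triangle inequality, so
\[
s_{hj}^2\le(s_{hi}+s_{ij})^2\le\frac{s_{hi}^2}{1-p_h}+\frac{s_{ij}^2}{p_h}.
\]
Multiplying by $p_hp_j$ and summing over $j\ne h$ gives $p_h\tau_h\le p_hs_{hi}^2+\sum_{j\ne h}p_js_{ij}^2=\tau_i$.
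\end{proof}

For $u\in\mathcal R$ define $\Phi(h,u)=\sum_{i=1}^Ip_i\|Q_{hi}u\|^2$, with the term $i=h$ included.

\begin{lemma}\label{avg}
Let $f_h\in\mathcal R$ be orthogonal to $a_h$ for each $h$, and let $\bar f=\sum_hp_hf_h$. Then
\[
\sum_hp_h\Phi(h,f_h)\le\sum_hp_h\|f_h\|^2-\sigma\|\bar f\|^2 .
\]
\end{lemma}

\begin{proof}
Fix $i$. Since $\langle a_i,f_i\rangle=0$, the Cauchy--Schwarz inequality and \eqref{drop} give
\begin{align*}
\langle a_i,\bar f\rangle^2=\Big(\sum_{h:\,h\ne i}p_h\langle a_i,f_h\rangle\Big)^2
&\le\tau_i\sum_{h:\,h\ne i}p_h\frac{\langle a_i,f_h\rangle^2}{s_{hi}^2}\\
&=\tau_i\sum_hp_h\big(\|f_h\|^2-\|Q_{hi}f_h\|^2\big).
\end{align*}
Multiply by $p_i/\tau_i$ and sum over $i$. The left side becomes $\bar f^\top N\bar f\ge\sigma\|\bar f\|^2$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{main}
For every $x^0\in\mathcal R$ and $k\ge0$, the iterates of Algorithm {\rm1} satisfy
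\begin{equation}\label{mainbound}
\E\|x^{k+1}-x^\dag\|^2\le\Big(1-\frac{\sigma}{1+\sigma}\Big)^k\|x^0-x^\dag\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Put $q=1/(1+\sigma)$ and $\varepsilon_k=\E\|e^k\|^2$. For $k\ge1$ let $\Phi_k=\Phi(i_{k-1},e^k)$ and $\varphi_k=\E\Phi_k$, and let $\varphi_0=\varepsilon_1$. We claim that for all $k\ge0$,
\begin{equation}\label{rec}
\varepsilon_{k+1}\le\varphi_k,\qquad \varphi_{k+1}\le(1-\sigma)q\,\varphi_k+\sigma q^2\varepsilon_k .
\end{equation}

Let $k\ge1$, and write $\E_k$ for the expectation conditional on $i_0,\dots,i_{k-1}$. Put $j=i_{k-1}$ and $f_h=Q_{jh}e^k$ for all $h$. Then $f_h\perp a_h$ and $f_j=e^k$. For $h\ne j$, we have $(i_k,e^{k+1})=(h,f_h)$ with conditional probability $p_h/(1-p_j)$. Since $\|e^{k+1}\|\le\|e^k\|$,
\[
\Phi_k=\sum_hp_h\|f_h\|^2=p_j\|e^k\|^2+(1-p_j)\E_k\|e^{k+1}\|^2\ge\E_k\|e^{k+1}\|^2 .
\]
This gives the first part of \eqref{rec}. Next, by Lemma \ref{avg},
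\[
p_j\Phi_k+(1-p_j)\E_k\Phi_{k+1}=\sum_hp_h\Phi(h,f_h)\le\Phi_k-\sigma\|\bar f\|^2,
\]
and hence $\E_k\Phi_{k+1}\le\Phi_k-\sigma\|\bar f\|^2$. Each $f_h$ is an orthogonal projection of $e^k$, so $\langle\bar f,e^k\rangle=\Phi_k$. Expanding $\|\bar f-qe^k\|^2\ge0$ yields $\|\bar f\|^2\ge2q\Phi_k-q^2\|e^k\|^2$. Therefore
\[
\E_k\Phi_{k+1}\le(1-2\sigma q)\Phi_k+\sigma q^2\|e^k\|^2 .
\]
As $1-2\sigma q=(1-\sigma)q$, taking expectations gives the second part of \eqref{rec}.

For $k=0$ take $f_h=Q_he^0$. Then $\sum_hp_h\|f_h\|^2=\langle\bar f,e^0\rangle=\varphi_0$ and $\sum_hp_h\Phi(h,f_h)=\varphi_1$. Lemma \ref{avg} and the same lower bound on $\|\bar f\|^2$ prove \eqref{rec} in this case too.

Finally, the inequalities $\varphi_k\le q^k\varepsilon_0$ and $\varepsilon_k\le q^{k-1}\varepsilon_0$ hold for $k=0$. By Lemma \ref{tau}(i) the coefficients in \eqref{rec} are nonnegative, so both inequalities pass from $k$ to $k+1$. This proves \eqref{mainbound}.
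\end{proof}

\begin{remark}
By Lemma \ref{tau}(i), the rate in \eqref{mainbound} satisfies
\[
\frac{\sigma}{1+\sigma}\ge\Big(1-\frac1r\Big)\sigma\ge\Big(1-\frac1r\Big)\frac{\lambda}{\alpha_F(1-\min_i\delta_i^2)}\ge\Big(1-\frac1r\Big)\mu .
\]
Thus it never falls below $\mu$ by more than the factor $1-1/r$, and it can exceed $\mu$ by a factor of order $I$ (Example \ref{ex1}).
\end{remark}

We turn to the exact factor. Apply Lemma \ref{lift} with $\Omega=\{1,\dots,I\}$, $\nu=p$, and $(S,S',Q)=(h,i,Q_{hi})$ with probability $p_hp_i/Z$ for $h\ne i$. Denote the resulting number \eqref{rho} by $\rM$. Here $\pi(h)=p_h(1-p_h)/Z$, the chain $S_k$ is the index sequence $i_k$, and $e^{k+1}=B_ke^0$ for $k\ge1$. Since $Z\le1-p_h^2$ for each $h$, we get $\chi\le\sum_hp_h(1+p_h)\le2$. Thus
\begin{equation}\label{exact}
\E\|x^{k+1}-x^\dag\|^2\le\sqrt{2r}\,\rM^k\,\|x^0-x^\dag\|^2,\qquad k\ge1,
\end{equation}
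and no factor smaller than $\rM$ is valid for all $x^0$ and $k$, whatever the constant in front.

\begin{theorem}\label{second}
Let $\eta=\min\{1-\delta^2,\ \lambda\max_ia_i^\top(A^\top A)^\dag a_i\}$. The factor in \eqref{exact} satisfies
\begin{equation}\label{b1}
1-\rM\ge\frac{2\sigma}{1+2(p_{\min}^{-1}+2)\sigma}
\end{equation}
and
\begin{equation}\label{b2}
1-\rM\ge\frac{2\lambda}{\alpha_F(1-\delta^2+\eta)}\ge\mu .
\end{equation}
\end{theorem}

\begin{proof}
Let $g=1-\rM$, and let $X$ be a unit eigenvector for $\rM$ of the operator $T$ from the proof of Lemma \ref{lift}. We may assume $X_ha_h=0$ for all $h$. Indeed, this follows from $X=TX/\rM$ if $\rM>0$, while if $\rM=0$ then $T=0$ and $X$ may be chosen freely.

The map $\mathcal P_{hi}Y=Y-Q_{hi}YQ_{hi}$ is an orthogonal projector on the space of symmetric operators. Since $\sum_{h\ne i}p_hp_i\|X_h\|_F^2=Z$, expanding the square shows that
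\begin{equation}\label{energy}
Zg=\sum_{h\ne i}p_hp_i\Big(\|\mathcal P_{hi}X_h\|_F^2+\tfrac12\|Q_{hi}(X_h-X_i)Q_{hi}\|_F^2\Big).
\end{equation}
For $u\in\mathcal R$, the operator $Y=Q_h(ua_i^\top+a_iu^\top)Q_h$ satisfies $\mathcal P_{hi}Y=Y$ and $\langle X_h,Y\rangle=2u^\top X_ha_i$. Moreover, $\|Y\|_F^2=2s_{hi}^2\|Q_hu\|^2+2\langle u,Q_ha_i\rangle^2$. Consequently,
\begin{equation}\label{key}
(2u^\top X_ha_i)^2\le2\|\mathcal P_{hi}X_h\|_F^2\big(s_{hi}^2\|u\|^2+\langle u,Q_ha_i\rangle^2\big).
\end{equation}

\emph{Proof of \eqref{b1}.} Let $V=\sum_hp_hX_h$, let $L$ solve $NL+LN=V$, and put $u_i=La_i/\tau_i$. By Lemma \ref{lyap} and $X_ia_i=0$,
\[
\|V\|_F^2=2\tr(LVN)=\sum_{h\ne i}p_hp_i\,2u_i^\top X_ha_i .
\]
Hence \eqref{key}, the Cauchy--Schwarz inequality and \eqref{energy} give
\begin{equation}\label{cs}
\|V\|_F^4\le2Zg\Big(\sum_ip_i\tau_i\|u_i\|^2+\sum_{h\ne i}p_hp_i\langle u_i,Q_ha_i\rangle^2\Big).
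\end{equation}
The first sum is $\tr(LNL)$. For the second, fix $i$ and write $y_h=\langle u_i,a_h\rangle$, so that $\langle u_i,Q_ha_i\rangle=y_i-\langle a_h,a_i\rangle y_h$. Lemma \ref{tau}(ii) gives $\tau_i/\tau_h\ge p_{\min}$, and so
\[
\sum_{h:\,h\ne i}p_h\langle u_i,Q_ha_i\rangle^2\le2y_i^2+2\sum_{h:\,h\ne i}p_hy_h^2\le\frac{2\tau_i}{p_{\min}}\sum_h\frac{p_h}{\tau_h}y_h^2=\frac{2\tau_i}{p_{\min}}u_i^\top Nu_i .
\]
The second sum in \eqref{cs} is therefore at most $2p_{\min}^{-1}\tr(NLNL)$. Lemma \ref{lyap} now yields
\begin{equation}\label{meanpart}
\|V\|_F^2\le Zg\Big(\frac1{2\sigma}+\frac1{p_{\min}}\Big).
\end{equation}
On the other hand,
\[
\tfrac12\|X_h-X_i\|_F^2\le\tfrac12\|Q_{hi}(X_h-X_i)Q_{hi}\|_F^2+\|\mathcal P_{hi}X_h\|_F^2+\|\mathcal P_{hi}X_i\|_F^2 .
\]
Together with \eqref{energy}, this gives
\[
Z=\sum_{h\ne i}p_hp_i\Big(\langle X_h,X_i\rangle+\tfrac12\|X_h-X_i\|_F^2\Big)\le\|V\|_F^2+2Zg .
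\]
Inserting \eqref{meanpart} we obtain $1\le g\big(\frac1{2\sigma}+p_{\min}^{-1}+2\big)$, which is \eqref{b1}.

\emph{Proof of \eqref{b2}.} Fix $h$ and work on $\mathcal R_h=Q_h\mathcal R$. Put $z_i=Q_ha_i$ and $M=\sum_{i:\,i\ne h}\|A_i\|^2z_iz_i^\top$. For $u\in\mathcal R_h$ we have $u^\top Mu=\|Au\|^2\ge\lambda\|u\|^2$. For $i\neq h$, the number $\langle u,z_i\rangle^2=\langle u,a_i\rangle^2$ is at most $(1-\delta^2)\|u\|^2$, and also at most $a_i^\top(A^\top A)^\dag a_i\,\|Au\|^2$. Hence
\[
\langle u,z_i\rangle^2\le\frac\eta\lambda\,u^\top Mu .
\]
Let $L$ solve $ML+LM=X_h$ on $\mathcal R_h$, and put $u_i=Lz_i$ and $D_h=\sum_{i:\,i\ne h}\|A_i\|^2\|\mathcal P_{hi}X_h\|_F^2$. By Lemma \ref{lyap}, $\|X_h\|_F^2=\sum_{i:\,i\ne h}\|A_i\|^2\,2u_i^\top X_ha_i$. Using \eqref{key}, the Cauchy--Schwarz inequality and Lemma \ref{lyap} again,
\[
\|X_h\|_F^4\le2D_h\Big((1-\delta^2)\tr(LML)+\frac\eta\lambda\tr(MLML)\Big)\le D_h\frac{1-\delta^2+\eta}{2\lambda}\|X_h\|_F^2 .
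\]
Finally, \eqref{energy} and $(1-p_h)\|A\|_F^2\le\alpha_F$ give
\[
g\ge\sum_h\frac{p_hD_h}{Z\|A\|_F^2}\ge\frac1{\alpha_F}\sum_h\pi(h)D_h\ge\frac{2\lambda}{\alpha_F(1-\delta^2+\eta)} .
\]
This is at least $\mu$ because $\eta\le1-\delta^2$.
\end{proof}

\begin{remark}
(i) Let $A$ be standardized. Then $p_{\min}^{-1}=I$, so the bound \eqref{b1} is close to $2\sigma$ when $I\sigma$ is small. Also $\eta\le\lambda$, since the diagonal entries of the projector $AA^\dag$ are at most one. Thus
\begin{equation}\label{std}
1-\rM\ge\frac{2\lambda}{(I-1)(1-\delta^2+\lambda)} .
\end{equation}
If $\lambda<(1-\delta^2)\frac{I-3}{I-1}$, this exceeds even the rate proved for the greedy method in \cite{SHZX}. The constant $\sqrt{2r}$ in \eqref{exact} adds $\frac12\ln(2r)$ to the term $\ln(1/\epsilon)$ in the iteration count for accuracy $\epsilon$. Theorem \ref{main} has no such constant.

(ii) A factor two is natural here. For the ordinary randomized Kaczmarz algorithm the squared \emph{mean} error decays with twice the exponent of \cite{SV}; see \cite{St}. The duality step in \eqref{cs} is the stable splitting argument of subspace correction theory (see, e.g., \cite{OZ}), applied to operators instead of vectors.
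\end{remark}

\section{Inertial randomized Kaczmarz algorithm with longer memory}

In this section we compare overlapping blocks with independent blocks. The argument works for any number $m$ of remembered rows, $1\le m\le r-1$. For an index set $W$ of size $m+1$, let $A_W$ be the corresponding row submatrix. We use one of the two weights
\[
v(W)=\prod_{i\in W}\|A_i\|^2\quad\text{(norm rule)},\qquad v(W)=\det(A_WA_W^\top)\quad\text{(volume rule)}.
\]
Let $\Omega$ consist of the $m$-sets that are contained in a set of positive weight.

\begin{algorithm}[ht]
\caption{Inertial randomized Kaczmarz algorithm with memory $m$}
\textbf{Step 0:} Given $x^0\in\mathcal R$ and $S_0\in\Omega$, let $x^1$ be the projection of $x^0$ onto $\bigcap_{i\in S_0}H_i$. Put $k=1$.

\textbf{Step 1:} Draw $j\notin S_{k-1}$ with probability proportional to $v(S_{k-1}\cup\{j\})$.

\textbf{Step 2:} With $z=Q_{S_{k-1}}A_j^\top$, put $x^{k+1}=x^k-(A_jx^k-b_j)z/\|z\|^2$. If $z=0$, put $x^{k+1}=x^k$.

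\textbf{Step 3:} Form $S_k$ by replacing a uniformly chosen element of $S_{k-1}$ with $j$. Increase $k$ by one and go to Step 1.
\end{algorithm}

\begin{remark}
Each iteration brings in one new row, and $e^{k+1}=Q_{S_{k-1}\cup\{j\}}e^k$ as in Lemma \ref{step}. For $m=1$ and the norm rule, the iteration is that of Algorithm 1. Under the volume rule, $j$ is drawn with probability proportional to $\|Q_{S_{k-1}}A_j^\top\|^2$, which makes Step 1 more expensive.
\end{remark}

Draw $W$ with probability proportional to $v(W)$. Then draw a uniform ordered pair $i\ne j$ in $W$, and put $S=W\setminus\{j\}$ and $S'=W\setminus\{i\}$. The triple $(S,S',Q_W)$ is symmetric in $S,S'$, and its law conditional on $S$ describes one iteration of Algorithm 2. Let $\rho_m$ be its factor \eqref{rho}. By Lemma \ref{lift}, $\rho_m$ is the exact factor of Algorithm 2 for the worst start, and
\[
\E\|x^{k+1}-x^\dag\|^2\le\sqrt{r/\pi(S_0)}\,\rho_m^k\,\|x^0-x^\dag\|^2 .
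\]

The corresponding block method draws an independent copy of $W$, hence $m+1$ rows, at each iteration and projects onto $\bigcap_{i\in W}H_i$. By Lemma \ref{lift} with a single state, its exact factor is
\[
\bar\rho_m=\max_{\|Y\|_F=1}\E\|Q_WYQ_W\|_F^2 ,
\]
where $Y$ is symmetric. For $m=1$ and the norm rule, $\rho_1=\rM$, and $\bar\rho_1$ is the exact factor $\rT$ of TSK.

\begin{theorem}\label{compare}
Under either rule,
\begin{equation}\label{cm}
\frac{1-\bar\rho_m}{m+1}\le1-\rho_m\le1-\bar\rho_m .
\end{equation}
For Algorithm {\rm1} and TSK, more precisely,
\begin{equation}\label{c1}
\frac{\|A\|_F^2}{2\alpha_F}(1-\rT)\le1-\rM\le1-\rT .
\end{equation}
\end{theorem}

The proof is an operator form of the argument that bounds the probability that a random walk on an expander avoids a given set \cite{AKS}.

\begin{proof}
Restricting \eqref{rho} to constant families gives $\rho_m\ge\bar\rho_m$, which proves both upper bounds.

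Let $\mathcal G$ be the space of families $Y=(Y_W)$ of symmetric operators, indexed by the sets of positive weight, with squared norm $\E\|Y_W\|_F^2$. Define $U:\mathcal H\to\mathcal G$ and two orthogonal projectors on $\mathcal G$ by
\[
(UX)_W=\frac1{m+1}\sum_{j\in W}X_{W\setminus\{j\}},\qquad(\mathcal QY)_W=Q_WY_WQ_W,\qquad \mathcal MY\equiv\E Y_W .
\]
For finitely many vectors, the mean of the inner products over pairs of distinct indices is at most the squared norm of the mean vector. Applying this conditionally on $W$ gives
\[
\E\langle Q_WX_SQ_W,Q_WX_{S'}Q_W\rangle\le\|\mathcal QUX\|^2 .
\]
Hence $\rho_m\le\|\mathcal QU\|^2=\|\mathcal QUU^*\mathcal Q\|$.

Now $U$ is the conditional expectation given $W$, and $U^*$ is the conditional expectation given $S$. Thus $UU^*$ acts on each matrix entry as the walk in Lemma \ref{known}(i), with $d=m+1$ and $G={\rm diag}(\|A_i\|^2)$ or $G=AA^\top$. If $\beta\in[0,1]$ bounds the second eigenvalue of this walk, then $UU^*\preceq\beta\,\Id+(1-\beta)\mathcal M$. Since $\|\mathcal Q\mathcal M\mathcal Q\|=\|\mathcal Q\mathcal M\|^2=\bar\rho_m$, we obtain
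\[
\rho_m\le\beta+(1-\beta)\bar\rho_m .
\]
The value $\beta=1-1/(m+1)$ gives \eqref{cm}.

For $m=1$ and the norm rule we bound the eigenvalue directly. On scalar functions, $U^*U=\frac12(\Id+K)$, where $K$ is the transition matrix of the indices $i_k$. On the hyperplane $\sum_hp_hf_h=0$,
\[
\langle f,Kf\rangle_\pi=\frac1Z\sum_{h\ne i}p_hp_if_hf_i=-\frac1Z\sum_hp_h^2f_h^2\le-\frac{p_{\min}}{1-p_{\min}}\|f\|_\pi^2 .
\]
The operators $UU^*$ and $U^*U$ have the same nonzero eigenvalues. By the Courant--Fischer theorem we may therefore take $\beta=1-\frac1{2(1-p_{\min})}\ge0$. This proves \eqref{c1}.
\end{proof}

\begin{remark}
(i) An iteration of TSK uses two rows, so $\rT$ should be compared with $\rM^2$. Taking $Y=\Id/\sqrt r$ shows that $1-\rT\le2/r$. Hence \eqref{c1} gives $1-\rM^2\ge(1-\frac1{2r})(1-\rT)$ for every matrix. For standardized $A$, \eqref{c1} gives the strict inequality $\rM^2<\rT$ whenever $1-\rT<4(I-1)/I^2$. This holds if $3\le I\le2r-2$, and in particular if $A$ has full row rank and $I\geq3$.

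(ii) Under the volume rule, for every $0\le l\le m$,
\begin{equation}\label{tail}
1-\rho_m\ge\Big(1-\frac l{m+1}\Big)\frac{\lambda_r}{\lambda_{l+1}+\dots+\lambda_r}.
\end{equation}
To see this, use Lemma \ref{known}(ii) with $d=m+1$. Both $\mathsf e_{d-1}(\lambda_{-j})$ and $\mathsf e_d(\lambda_{-j})$ are largest for $j=r$, and $1-t_j$ is proportional to the latter. Thus $t_r\le t_j\le t_r\lambda_j/\lambda_r$. Since $t_j\le1$, we get $m+1=\sum_jt_j\le l+t_r\sum_{j>l}\lambda_j/\lambda_r$. Finally, $\|Q_WYQ_W\|_F^2\le\tr(YQ_WY)$ gives $1-\bar\rho_m\ge t_r$, and \eqref{cm} gives \eqref{tail}. Bounds of this kind are known for independent blocks \cite{RK,XXZ}. Theorem \ref{compare} shows that they persist, per row, when only one row is exchanged at a time.
\end{remark}

\section{Examples}

The following examples are evaluated analytically. All matrices are standardized.

\begin{example}[A gain of order $I$]\label{ex1}
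Let $I=J\ge3$. Let the first $I-1$ rows have mutual inner products $1-1/I$, and let the last row be orthogonal to them. Then $\delta=0$ and $\lambda=1/I$. For $i<I$ we have $I\tau_i=1+(I-2)(2/I-1/I^2)\le3$, while $I\tau_I=I-1$. Since $N$ is block diagonal, $\sigma\ge\min\{\frac1{3I},\frac1{I-1}\}=\frac1{3I}$. The guaranteed rates are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Theorem \ref{old} & greedy method \cite{SHZX} & Theorem \ref{main}\\\hline
$1/(I(I-1))$ & $1/(I(I-2))$ & $1/(3I+1)$\\\hline
\end{tabular}
\end{center}
The new rate has the correct order. Indeed, the error $e^0=a_I$ is unchanged until row $I$ is drawn, so $1-\rM\le1/(I-1)$.
\end{example}

\begin{example}[Optimality in Theorem \ref{second}]\label{ex2}
Fix $0\le\delta_0<1$ and $0<\lambda_0\le1-\delta_0$. We construct matrices with $I\to\infty$, $\delta\to\delta_0$, $\lambda\to\lambda_0$ and
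\begin{equation}\label{opt}
(I-1)(1-\rM)\to\frac{2\lambda_0}{1-\delta_0^2+\lambda_0}.
\end{equation}

Let $n\ge2$, $\kappa=\lambda_0/(1-\delta_0^2)\le1$ and $\kappa_n=\kappa(1-1/n)$. In $\R^n$ let $w=n^{-1/2}(1,\dots,1)^\top$, and let $\Pi=\Id-ww^\top$ have columns $\Pi_1,\dots,\Pi_n$. The unit vectors $d_i=\sqrt\kappa\,\Pi_i+\sqrt{1-\kappa_n}\,w$ have mutual inner products $1-\kappa$, so the smallest eigenvalue of $\sum_id_id_i^\top$ is $\kappa$. Take $J=n+2$ and $I=n+2n'$, with the rows
\begin{align*}
&\big(\delta_0,\ 0,\ (1-\delta_0^2)^{1/2}d_i^\top\big),\quad1\le i\le n&&\text{(rare rows)},\\
&(\cos\theta_j,\ \pm\sin\theta_j,\ 0),\quad1\le j\le n'&&\text{(common rows)}.
\end{align*}
Here the $\theta_j$ are distinct numbers in $[\theta/2,\theta]$, with $\theta=(n')^{-1/4}$.

Keep $n$ fixed and let $n'\to\infty$. Two rare rows have inner product $1-\lambda_0\ge\delta_0$. The inner products between rare and common rows tend to $\delta_0$, and those between common rows tend to $1$. Hence $\delta\to\delta_0$. The common rows contribute to $A^\top A$ only its first two diagonal entries, and both contributions tend to infinity. Hence $\lambda$ tends to the smallest eigenvalue of the remaining block $(1-\delta_0^2)\sum_id_id_i^\top$, which is $\lambda_0$.

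Let $t=\kappa_n/(1+\kappa_n)$, $Y=\Pi+tww^\top$ and $Y_i=(\Id-d_id_i^\top)Y(\Id-d_id_i^\top)$. Extend these operators by zero to the first two coordinates. Since $d_i^\top Yd_i=\kappa_n+t(1-\kappa_n)=2t$,
\[
\|Y\|_F^2-\|Y_i\|_F^2=2\|Yd_i\|^2-(d_i^\top Yd_i)^2=2\kappa_n+2t^2(1-\kappa_n)-4t^2=2t .
\]
Use the family $X_h=Y$ for common rows and $X_i=Y_i$ for rare rows in \eqref{rho}. This gives
\[
1-\rM\le\frac{\sum_{h\ne i}\big(\|X_h\|_F^2-\langle Q_{hi}X_hQ_{hi},Q_{hi}X_iQ_{hi}\rangle\big)}{(I-1)\sum_h\|X_h\|_F^2}.
\]
A pair of common rows contributes $0$ to the numerator. If $h$ is common and $i$ is rare, then $Y_i$ annihilates both rows, so the inner product equals $\langle Y,Y_i\rangle=\|Y_i\|_F^2$. The ordered pairs $(h,i)$ and $(i,h)$ thus contribute $2t$ and $0$. Pairs of rare rows contribute $O(1)$ in total. As $\|Y\|_F^2\ge n-1$, we get
\[
\limsup_{n'\to\infty}\,(I-1)(1-\rM)\le\frac{2tn}{n-1}=\frac{2\kappa}{1+\kappa_n}.
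\]
Letting $n\to\infty$ along a diagonal sequence and using \eqref{std} proves \eqref{opt}.

The numerator $2\sigma$ in \eqref{b1} is optimal as well. If it could be replaced by $c\sigma$, then $\sigma\ge\mu$ and \eqref{opt} would give $2\kappa/(1+\kappa)\ge c\kappa/(1+2\kappa)$. Letting $\kappa\to0$ forces $c\le2$.
\end{example}

\begin{example}[Optimality of \eqref{c1}]\label{ex3}
If all $Q_{hi}$ are coordinate projectors, Lemma \ref{lift} shows that the exact factor is the largest decay factor of the probability that a given coordinate has not yet been set to zero. For the identity matrix this gives $\rT=1-2/I$ and $\rM=1-1/(I-1)$. The left inequality in \eqref{c1} is then an equality.

Now let $I\geq3$ and replace the second row of the identity by $(\cos\theta,\sin\theta,0,\dots,0)$. As $\theta\to0$, the $Q_{hi}$ tend to coordinate projectors, and \eqref{rho} is continuous in them. In the limit every coordinate is set to zero by some pair, and the second coordinate only by the pair $\{1,2\}$. Hence $1-\rT\to\frac2{I(I-1)}$. Likewise $(I-1)\rM$ tends to the largest eigenvalue of the complete graph on $I$ vertices with one edge removed. This eigenvalue is $I-1-y$, where $y$ is the smaller root of $y^2-(I+1)y+2=0$, so $y\ge2/(I+1)$. The limit of $(1-\rM)/(1-\rT)$ is therefore at least $I/(I+1)$, and the constant $1$ on the right of \eqref{c1} cannot be lowered.
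\end{example}

\section{Some concluding remarks}

We have shown that the multi-step inertial randomized Kaczmarz algorithm benefits from coherence on average, without any condition on the least coherent pair. We have also found its optimal rate in terms of $\lambda$ and $\delta$ for large standardized systems with $\lambda\le1-\delta$. For every matrix, its exact rate is determined up to a factor of two by that of the two-subspace method.

The number $\sigma$ does not always capture the exact rate. In the second part of Example \ref{ex3}, $\sigma\to0$ while $1-\rM$ stays bounded away from zero. Two questions remain open: whether Theorem \ref{second} holds with a constant independent of $r$ in \eqref{exact}, and whether the lower bound in \eqref{cm} holds for $m\ge2$ when the oldest row is discarded instead of a random one.

\end{document}
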